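\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,amsthm,cite}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\mV}{\mathbb{V}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\trho}{\tilde{\rho}}
\newcommand{\tmu}{\tilde{\mu}}
\newcommand{\st}[1]{\langle #1\rangle}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{An entropy power inequality with an unbounded sublinear gap for integer-valued random variables}
\author{Claude}
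\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For independent integer-valued random variables, the trivial bound $2H(X_1+X_2)\geq H(X_1)+H(X_2)$ holds with a positive gap, but the optimal gap stays bounded as the entropies grow. This paper asks whether every linear inequality between entropies of partial sums that is tight to first order is also tight up to a constant. The answer is yes for at most three summands and no in general. For a large fixed number $n$ of independent summands, we construct a sum of submodularity inequalities whose optimal gap, under the sole constraint $H(X_1)\geq c$, lies between $c^{1/40}-O(1)$ and $O(1+\sqrt{c})$. Over binary vector spaces the same inequality has a bounded gap. The lower bound extends to conditional entropies with independent side information. It follows that, for large $n$, the entropy set of $n$ integer-valued summands is not within bounded distance of any convex set.
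\end{abstract}

\section{Introduction}
For independent real random variables with finite differential entropies, the entropy power inequality (EPI) of Shannon and Stam \cite{shannon,stam} gives
\begin{align}\label{epi}
2h(X_1+X_2)-h(X_1)-h(X_2)\geq 1 .
\end{align}
Conditioning alone shows that the left side is nonnegative. One can therefore read \eqref{epi} as measuring the gap in a trivial inequality.

This reading carries over to the integers. Tao \cite{tao} proved the discrete form of \eqref{epi}, up to $o(1)$, for i.i.d.\ variables of large entropy. Haghighatshoar, Abbe and Telatar \cite{hat} showed that the gap is bounded below by a positive function of the two entropies, for arbitrary distributions that are not both deterministic, and they also treated conditional entropies. The sharp asymptotic constant for different distributions was conjectured in \cite{ggk} and proved by Wang \cite{wang}. These gaps are all bounded, as they must be: for uniform variables on an interval, $H(X_1+X_2)\leq H(X_1)+1$.

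The authors of \cite{hat} also introduced the \emph{entropy set}, which consists of all triples $(H(X_1+X_2),H(X_1),H(X_2))$, and conjectured that its closure is convex. As we note below, their own gap rules this out. However, the failure is only by a bounded number of bits, and the same set can be formed from the partial sums of $n$ variables. Its trivial constraints are then monotonicity and submodularity \cite{kv,madiman}. A continuous counterpart is studied in \cite{stamregion}.

In this paper, we ask whether the bounded size of the gap is a general law. If a linear inequality between entropies of partial sums is tight to first order, is it tight up to a constant? Is the entropy set always convex up to a constant? We show that both answers are positive for $n\leq3$ and negative for large $n$. In our example the gap grows at least like a power of $H(X_1)$ and at most like its square root.

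The closest phenomenon that we know concerns sets of reals. For transcendental $\alpha$, the least value of $\log(|A+\alpha A|/|A|)$ has order $\sqrt{\log|A|}$ \cite{kl,cl}. There the growth comes from the coefficient $\alpha$, whereas we allow only plain sums of integers. Machines have been simulated by information inequalities in recent proofs of undecidability \cite{und1,und2}. Those results concern cones, which do not record sublinear terms. We also simulate a machine, and we control the errors by a doubling device adapted from Mehta, Slofstra and Zhao \cite{msz}. The gap itself comes from Sanders' form of Freiman's theorem \cite{sanders} and a counting argument in the style of \cite{shannon49}.

{\bf Notation:} Logarithms are in base $2$ and all entropies are finite. A \emph{polymatroid} is a monotone submodular function $\rho$ on finite sets with $\rho(\emptyset)=0$. Commas denote unions, and
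\begin{align*}
\rho(A|B)&=\rho(A,B)-\rho(B),\\
\rho(A;B|C)&=\rho(A|C)-\rho(A|B,C).
\end{align*}
These quantities obey the usual Shannon rules, which we use freely. For independent $\mZ$-valued $X=(X_1,\dots,X_n)$, the function $\bh_X(A)=H(\sum_{i\in A}X_i)$ is a polymatroid \cite{kv,madiman}. The entropy set $\cH_n\subset\mR^{2^n-1}$ is the set of all $\bh_X$.

\section{Results}
A \emph{defect} is a linear form $\bh\mapsto\bh(A;B|C)$. Defects are nonnegative on $\cH_n$, and they include $\bh(A|C)=\bh(A;A|C)$.

\begin{definition}
The \emph{gap function} of a linear form $E$ that is nonnegative on $\cH_n$ is
$$g_E(c)=\inf\{E(\bh_X): H(X_1)\geq c\},\qquad c\geq0.$$
\end{definition}

The discrete EPI concerns the form $\bh(1|2)+\bh(2|1)$, whose gap function is bounded. Our main theorem gives a form whose gap function is neither bounded nor linear.

\begin{thm}\label{main}
There are an integer $n$, a sum of defects $E$ and a constant $C$ such that all independent $\mZ$-valued random variables $X_1,\dots,X_n$ satisfy
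$$E(\bh_X)\geq H(X_1)^{1/40}-C.$$
Moreover, $0<g_E(c)\leq C(1+\sqrt c)$ for every $c>0$. If the variables range instead over binary vector spaces of arbitrary finite dimension, the gap function of $E$ is bounded.
\end{thm}

\begin{remark}
The number $n$ is large and we do not compute it. The exponents are not optimized. Only $H(X_1)$ is constrained, and some of the other variables have far larger entropy in the examples behind the upper bound.
\end{remark}

Independent side information does not remove the gap.

\begin{thm}\label{cond}
Let $n$ and $E$ be as in Theorem \ref{main}. There is a constant $C'$ such that, for independent pairs $(X_i,Y_i)$ of $\mZ$-valued random variables, the vector $\bh(A)=H(\sum_{i\in A}X_i|Y_1,\dots,Y_n)$ satisfies
$$E(\bh)\geq H(X_1|Y_1)^{1/40}-C'.$$
\end{thm}

The last theorem describes what remains of closure convexity \cite[Conjecture 1]{hat}. Its first two parts are elementary.

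\begin{thm}\label{convex}
(a) The closure of $\cH_2$ is not convex.

(b) For $n\leq3$, the set $\cH_n$ is at finite Hausdorff distance from the cone of polymatroids, and every gap function has the form $\gamma c+O(1)$ with $\gamma\geq0$.

(c) For all sufficiently large $n$, the set $\cH_n$ is at infinite Hausdorff distance from every convex set.
\end{thm}

\section{Proof techniques}
The proof compares two storage capacities. A few subspaces of $\mF_2^t$ can record about $t^2$ bits. A few integer-valued variables with entropy $t$ and small doubling are close to progressions, so they can record little more than $t$ bits. We design $E$ so that a small value forces a few such variables to record an incompressible table of about $t^{1.3}$ bits. Implied constants depend only on the fixed construction.

\subsection{From sums to arrays}
A \emph{source} is a pair $(\Gamma,Z)$ of finitely valued random variables, where $\Gamma$ is an integer vector and $Z$ is side information. The entropy of a sum of independent sources is always conditioned on their side information. It is again a polymatroid. Put
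$$\delta(\Gamma|\Gamma')=H(\Gamma+\Gamma')-H(\Gamma'),$$
computed with independent copies, and call $\delta(\Gamma|\Gamma)$ the \emph{doubling} of $\Gamma$. By submodularity, $\delta$ satisfies the triangle inequality, and
\begin{align}\label{replace}
H(\Gamma+\Gamma'')\leq H(\Gamma'+\Gamma'')+\delta(\Gamma|\Gamma').
\end{align}

We first show that scalar variables can imitate vectors with prescribed supports. Let $T$ and $\cE$ be finite sets, with a nonempty $J_e\subset T$ for each $e\in\cE$. For independent finitely valued integer variables $Y_e$ ($e\in\cE$) and $P_s,P'_s$ ($s\in T$), consider the sum of defects
\begin{align*}
\eta={}&\sum_e\delta\Big(Y_e\Big|\sum_{s\in J_e}P_s\Big)+\sum_s\delta(P_s|P'_s)\\
&+\sum_sH(P'_s)-H\Big(\sum_sP'_s\Big).
\end{align*}

\begin{lemma}\label{lift}
(a) There are independent sources $\Gamma_e$ in $\mZ^T$, vanishing outside $J_e$, such that for every $A\subset\cE$,
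$$\Big|H\Big(\sum_{e\in A}\Gamma_e\Big)-H\Big(\sum_{e\in A}Y_e\Big)\Big|\leq|\cE|\eta.$$

(b) Conversely, let $\Gamma_e$ be independent finitely valued random vectors in $(\mZ^d)^T$, vanishing outside $J_e$. Then the integer variables can be chosen so that these entropies agree exactly and $\eta\leq1$.
\end{lemma}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

We repeat these vectors periodically in the plane. The points of $\mZ^2$ are \emph{sites}, written as (column, row). Fix finitely many \emph{symbols} $a$, each with a finite nonempty support $J_a\subset\mZ^2$. A \emph{tile} is a translate $a+s$, with support $J_a+s$. Three symbols $V,W,N$ have support $\{(0,0)\}$. We write $V(J)$, $W(J)$, $N(J)$ for their translates to the sites of $J$. Some symbols, including $W$ but not $V$ or $N$, are declared \emph{small}.

A \emph{$k$-periodic array} assigns independent sources to the tiles. The source of $a+s$ has one integer coordinate at each site of $J_a+s$. Up to translation, its law depends only on $a$ and $s\bmod k$. For a finite set $A$ of tiles, let $\trho(A)$ be the entropy of the sum of the sources of $A+s$, averaged over $s\in\{0,\dots,k-1\}^2$. Put
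$$\rho(A)=\trho(A|N(J)),$$
where $J$ is any finite set containing the support of $A$. The function $\trho$ is additive over sets of tiles with disjoint supports, so the choice of $J$ does not matter. Both $\trho$ and $\rho$ are translation invariant polymatroids with this additivity property. Conditioning on $N$ will let us reduce the auxiliary variables modulo a prime at no cost.

A \emph{test} is an expression of one of three kinds: $\rho(A;B|C)$ with no $N$-tiles, $\trho(A;B|C)$ with only small tiles, or $\trho(W;N)$.

A \emph{linear model} over a prime field $\mF_q$ is a finite-dimensional space $\mV=\mV_\sS\oplus\mV'$ together with, for each symbol $a\neq N$, homogeneous linear equations in unknowns $v_s\in\mV$, $s\in J_a$. The equations of small symbols involve only the components in $\mV_\sS$. Those of $W$ say that this component vanishes, and those of $V$ say that the whole vector vanishes. Tests other than $\trho(W;N)$ are evaluated in the model by replacing $\rho$ and $\trho$ with the rank $r$ of the equations. For instance, $r(A|B)=0$ means that the equations of $B$ imply those of $A$.

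\begin{lemma}\label{compile}
For any finite list of tests, there are integers $k,n$ and a sum of defects $E$ with the following properties.

(a) For any independent finitely valued integer variables $X_1,\dots,X_n$, there is a $k$-periodic array in which all tests have value $O(E(\bh_X))$ and $H(X_1)=O(\trho(W)+E(\bh_X))$.

(b) Suppose that all tests have value at most $1$ in a linear model over $\mF_q$ with $\dim\mV_\sS=d$. Then there are integer variables with $H(X_1)=d\log q$ and $E(\bh_X)=O(d+\log q)$. If $q=2$, there are also variables in a binary vector space with $H(X_1)=d$ and $E(\bh_X)=O(1)$.
\end{lemma}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

\subsection{A table that integers cannot store}
Some symbols are \emph{letters}. They form three disjoint alphabets: address ($\sA$), store ($\sS$) and machine ($\sM$). Each alphabet has a one-site symbol called its \emph{marker}, written $\lambda_\sA,\lambda_\sS,\lambda_\sM$. To write a word $w$ in row $j$, we place its $i$th letter on the sites $(i-1,j),(i,j)$. The marker $\lambda$ of its alphabet is placed at $(0,j)$. The \emph{weight} of $w$ is
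$$\mu(w)=\rho(\lambda|w),$$
and $\tmu(w)=\trho(\lambda|w)$. Neither depends on the row.

The address alphabet has two brackets and the digits $0,1,2$. Its words are $[u]$, for $u\in\{0,1,2\}^*$. The store alphabet has its own brackets and digits, and two letters $e_0,e_1$ that occupy only the left one of their two sites. Its words are $\st{u}$ and $\st{u}e_b$. The seven store letters and $\lambda_\sS$ are small, and we call their sources the \emph{store sources}. They record a bit at each address $u$, namely the sign of
$$\Delta(u)=\tmu(\st{u}e_0)-\tmu(\st{u}e_1).$$

A \emph{progression variable} of rank $r$ is a sum $\sum_{i\leq r}n_ig_i$, where the $g_i$ are integer vectors and the $n_i$ are independent and uniform on integer intervals $[-N_i,N_i]$.

\begin{lemma}\label{freiman}
Let $\Gamma$ be a source with entropy at most $t$ and doubling at most $K$, where $t\geq K\geq2$. There is a progression variable $U$ of rank $O(K^6)$, with all $N_i\leq2^{O(t)}$, such that $\delta(\Gamma|U)+\delta(U|\Gamma)=O(K^7)$.
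\end{lemma}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

\begin{lemma}\label{hard}
There is a computable function $\tau:\{0,1,2\}^*\to\{0,1\}$, and for every $k$ a constant $C_k$, with the following property. Suppose that the store sources of a $k$-periodic array have entropy at most $t$ and doubling at most $K$, where $t\geq K\geq2$. If $m\geq1$ and
$$(-1)^{\tau(u)}\Delta(u)\geq C_kmK^7\quad\text{for all }u\in\{0,1,2\}^m,$$
then $3^m\leq C_kK^{12}t$.
\end{lemma}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

\subsection{Forcing the table}
Fix a one-tape Turing machine of the following kind. A configuration is a word that begins with an opening bracket, ends with a closing bracket and has no other brackets. Letters, including brackets, may carry extra data such as the state of the head. A step $w\mapsto\phi w$ acts near the head and may move the closing bracket by one place.

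The initial configuration $\omega(u,b)$ is $[u]$ copied into the machine alphabet, with the head and the bit $b$ in the opening bracket. The machine computes $\tau(u)$. If $\tau(u)\neq b$, it runs forever. Otherwise it shrinks the word to two letters and then replaces it with a final word, which consists of one new letter.

We use the following \emph{rules}, with input words on the left and output words on the right:
\begin{align*}
\text{R1:}&\quad [u]\to[u0],\ [u0],\\
\text{R2}_a\text{:}&\quad [u]\to[u'],&&a\in\{0,1,2\},\\
\text{R3}_b\text{:}&\quad [u]\to\st{u}e_b,\ \omega(u,1-b),&&b\in\{0,1\},\\
\text{R4:}&\quad \st{u}\to[0^{|u|}],\\
\text{R5:}&\quad w,\ w\to\phi w.
\end{align*}
Here $u'$ consists of the first $|u|$ digits of $au$, and $w$ is any nonfinal configuration reachable from an initial one. If the input has length $\ell$, the outputs have length at most $\ell+1$. The rules are \emph{local}: for some constant $R\geq1$, the existence and value of the $i$th letter of each output are determined by the input positions $i-R,\dots,i+R$, with empty positions recorded as empty.

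An instance of a rule is written with each word in its own row, the rows being fixed for that rule. Each rule has two \emph{glue} symbols. The first is placed in each column $i=0,\dots,\ell$, on the input and output sites of that column. The second is the glue of column $\ell+1$. It occupies the output sites of that column and the input sites of column $\ell$.

Finally, we add a symbol $G_0$ with support $\{(0,j):0\leq j\leq150\}$. We also give $W$, $\lambda_\sS$ and each store letter a small twin $a^*$ with the same support. The tests are as follows.

\begin{itemize}
\item[T1.] $\trho(W;N)$, and for each symbol $a$ that has a twin, $\trho(a|W(J_a))$, $\trho(a|a^*)$ and $\trho(a^*|a)$.
\item[T2.] $\rho(a|V(J_a))$ for each symbol $a\neq N$.
\item[T3.] $\rho(G;V(J))$ and $\rho(V(J')|G,V(J))$ for each glue symbol $G$, with input sites $J$ and output sites $J'$.
\item[T4.] $\rho(a|B)$ for each output letter $a$ of each instance. If $a$ is at position $i$, then $B$ consists of the glue of columns $i-1,i$ and the input letters at positions $i-R,\dots,i+R$.
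\item[T5.] $\rho(\lambda|\lambda',B)$ for each instance. Here $\lambda,\lambda'$ are the sets of input and output markers, and $B$ consists of the glue of column $0$ and the first letter of each input.
\item[T6.] With letters at position $1$, and superscripts denoting columns: $\rho(W^1|W^0,a)$ and $\rho(\lambda_\sS^0|\lambda_\sS^1,a)$ for each store digit or bracket $a$; $\rho(W^0|\lambda_\sS^0,a)$ for the opening store bracket $a$; and $\rho(\lambda_\sS^0|e_0,e_1)$.
\item[T7.] $\rho(W;G_0,B)$ and $\rho(W|G_0,\lambda)$. Here $B$ consists of the word $[\,]$ in each of the rows $1,\dots,150$, and $\lambda$ is the set of their markers.
\end{itemize}
Up to translation, this list is finite. In the next two lemmas we assume that all tests have value at most $\epsilon$ in the array.

\begin{lemma}\label{rule}
In any instance of a rule with input length $\ell$, the total weight of the inputs exceeds the total weight of the outputs by at most $O(\ell\epsilon)$.
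\end{lemma}
\begin{proof}
See Appendix \ref{appC}.
\end{proof}

Rule R5 doubles the weight at each step of the machine. This is why the error in the next lemma does not depend on the time needed to compute $\tau$.

\begin{lemma}\label{force}
For $m\geq1$ and $u\in\{0,1,2\}^m$,
$$(-1)^{\tau(u)}\Delta(u)\geq\frac{\trho(W)}{150\cdot2^m}-O(m^2\epsilon).$$
\end{lemma}
\begin{proof}
See Appendix \ref{appC}.
\end{proof}

Vector spaces, on the other hand, can store the table.

\begin{lemma}\label{model}
For every prime $q$ and integer $D\geq1$, there is a linear model over $\mF_q$ with $2^D\leq\dim\mV_\sS\leq150\cdot2^D$ in which all tests have value at most $1$.
\end{lemma}
\begin{proof}
See Appendix \ref{appC}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{main}}]
Apply Lemma \ref{compile} to T1--T7. If $X_i$ is truncated to $X_i1_{\{|X_i|\leq B\}}$, the entropy of the discarded part tends to $0$ as $B\to\infty$, so $\bh_X$ is the limit of the truncated vectors. It is therefore enough to prove the lower bound for finitely valued variables.

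Suppose that $c=H(X_1)$ is large and $E(\bh_X)\leq c^{1/40}$. Take the array of Lemma \ref{compile}(a) and put $t=\trho(W)$. Then $c=O(t)$, and all tests are at most $\epsilon=O(t^{1/40})$. Each test in T1 is an average of $k^2$ nonnegative terms. Hence each store source has entropy $O(t)$. By the triangle inequality through its twin, it has doubling at most $K=O(t^{1/40})$.

Let $m=\lceil0.822\log t\rceil$. By Lemma \ref{force}, $(-1)^{\tau(u)}\Delta(u)$ is at least a constant times $t^{0.178}$ for all $u$ of length $m$. For large $t$ this exceeds $C_kmK^7=O(t^{0.175}\log t)$. Lemma \ref{hard} now gives $3^m=O(t^{1.3})$. But $3^m\geq t^{1.302}$, a contradiction for large $t$. This proves the lower bound.

For the upper bound, choose a prime $q$ with $2^D\leq\log q\leq2^D+1$. Lemmas \ref{model} and \ref{compile}(b) give integer variables with $H(X_1)\geq4^D$ and $E(\bh_X)=O(2^D)$. Hence $g_E(c)=O(1+\sqrt c)$. Taking $q=2$ instead gives binary vectors with $H(X_1)\geq2^D$ and $E(\bh_X)=O(1)$.

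Finally, in the proof of Lemma \ref{compile}, $X_1$ is the variable of $W$. If $X_2$ is the variable of its twin, then T1 gives $E\geq\bh(1|2)+\bh(2|1)$. So $g_E(c)>0$ for $c>0$ by \cite[Theorem 2]{hat}, which bounds this form below by an increasing function of $(H(X_1),H(X_2))$ that vanishes only at the origin.
\end{proof}

\subsection{Conditional EPI and convexity}
\begin{proof}[{\bf Proof of Theorem \ref{cond}}]
We reduce the supports as in \cite[Lemma 10]{hat}. The vector $\bh$ is an average over the values of $Y_1$ of vectors in $\mR^{2^n-1}$. By Carath\'eodory's theorem, we can keep $\bh$ fixed and give $Y_1$ at most $2^n$ values. We do the same for $Y_2,\dots,Y_n$ in turn. Removing the conditioning then increases each coordinate of $\bh$ by an amount in $[0,n^2]$, and Theorem \ref{main} applies.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{convex}}]
(a) Two uniform variables on $\{1,\dots,B\}$ give the vector $(1,1,1)\log B+O(1)$. Since $0\in\cH_2$, convexity would put $(1,1,1)$ in the closure. This contradicts \cite[Theorem 2]{hat}.

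(b) For $n\leq3$, the cone of polymatroids is generated by the functions $\min(|A\cap I|,1)$, for nonempty $I\subset\{1,\dots,n\}$, together with $\min(|A|,2)$ when $n=3$ \cite{hrsv}. Each generator $r$ is the rank function of some vectors $g_i\in\mZ^2$. Independent uniform variables on $\{g_i,2g_i,\dots,Bg_i\}$ give the vector $r\log B+O(1)$. Products of these examples approximate every point of the cone within a constant. They can be moved to $\mZ$ by a homomorphism that is injective on the supports of all partial sums.

A form $E\geq0$ on $\cH_n$ is therefore nonnegative on each generator. It follows that $g_E(c)=\gamma c+O(1)$, where $\gamma$ is the least value of $E(r)$ over generators with $r(\{1\})=1$.

(c) By projection, it suffices to treat the $n$ of Theorem \ref{main}. If the claim fails, every point of the convex hull of $\cH_n$ is within some constant $B$ of $\cH_n$ in the maximum norm. Fix $c>B$. Since $g_E$ is sublinear, there is $\bh\in\cH_n$ with $\bh(1)\geq c$ and $E(\bh)\leq\bh(1)/c$. The point $c\bh/\bh(1)$ lies in the convex hull, so $g_E(c-B)\leq1+O(B)$. For large $c$, this contradicts Theorem \ref{main}.
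\end{proof}

\section{Open problems}
\subsection{Growth of gap functions}
We do not know the exact order of $g_E$. Better bounds in Freiman's theorem would raise the exponent $1/40$, but the counting argument would still fall short of $1/2$. More generally, for which $\theta\in(0,1)$ is there a gap function of order $c^{\theta+o(1)}$?

\subsection{The number of summands}
By Theorem \ref{convex}(b), an unbounded sublinear gap needs at least four summands. What is the least possible number? A short explicit example would be of particular interest, since our table is defined by exhaustive search.

\appendices
\section{From sums to arrays}\label{appA}

\begin{proof}[{\bf Proof of Lemma \ref{lift}}]
(a) For each $e$, take fresh independent copies $P_s^e$ of $P_s$, $s\in J_e$. Put
$$\Gamma_e=(P_s^e)_{s\in J_e},\qquad Z_e=Y_e+\sum_{s\in J_e}P_s^e.$$
In this proof we display the conditioning on $Z=(Z_e)$. Let $U=\sum_{e\in A}\Gamma_e$ and $Y=\sum_{e\in A}Y_e$, and let $\sigma$ be the sum of the coordinates. Given $Z$, the variables $\sigma U$ and $Y$ determine each other. Hence
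$$H(U|Z)=H(Y)-I(Y;Z)+H(U|\sigma U,Z).$$
We have $I(Y;Z)\leq\sum_eI(Y_e;Z_e)\leq\eta$. Next, let $P'=(P'_s)$, which is independent of $U$. Then
\begin{align*}
H(U|\sigma U,Z)&\leq H(U+P'|\sigma(U+P'),P')\\
&\leq H(U+P')-H(\sigma U+\sigma P')\\
&\leq\sum_sH(U_s+P'_s)-H(\sigma P').
\end{align*}
Each $U_s$ is a sum of at most $|\cE|$ independent copies of $P_s$, so $H(U_s+P'_s)\leq H(P'_s)+|\cE|\delta(P_s|P'_s)$. The last line of the display is thus at most $|\cE|\eta$.

(b) Let $P_s$ be uniform on a large box in the $s$th copy of $\mZ^d$, and let $P'_s$ be uniform on a much larger box there. The $\delta$ terms of $\eta$ can be made arbitrarily small, and the remaining terms cancel. Put $Y_e=\Gamma_e$, and apply a homomorphism to $\mZ$ that is injective on the supports of all partial sums.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{compile}}]
Rewrite each test $\rho(A;B|C)$ as $\trho(A;B|C,N(J))$, where $J$ is the set of its sites. Choose $k$ so that the sites of each test, and of each symbol, map injectively to $T=(\mZ/k\mZ)^2$. Let $\cE$ be the set of tiles modulo $k\mZ^2$. The $n$ variables are the $Y_e,P_s,P'_s$ of Lemma \ref{lift}, with $X_1=Y_W$. Define
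$$E=\eta+\sum_{\trho(A;B|C)}\ \sum_{s\in T}\bh(A+s;B+s|C+s),$$
where the outer sum is over the rewritten tests.

(a) Repeat the sources of Lemma \ref{lift}(a) periodically, using independent copies. By the choice of $k$, each translate of a test has the same value in the plane as on $T$. This value is within $4|\cE|\eta$ of the corresponding term of $E$. Similarly, $H(X_1)\leq k^2\trho(W)+|\cE|\eta$.

(b) Choose bases of $\mV_\sS$ and $\mV'$. For a tile $e$ that is not an $N$-tile, let $\Gamma_e$ be uniform on the span of the coefficient vectors of its equations, with entries lifted to $\{0,\dots,q-1\}$. In particular $H(\Gamma_W)=d\log q$. An $N$-tile gets independent uniform entries from $\{q,2q,\dots,Bq\}$ in the coordinates of $\mV'$, and zeros elsewhere.

Let $A$ be a bounded set of tiles with support in $J$ and no $N$-tiles, and let $\Gamma_A$ be its sum. As $B\to\infty$, the difference $H(\Gamma_A+\Gamma_{N(J)})-H(\Gamma_{N(J)})$ tends to the entropy of $\Gamma_A$ with its $\mV'$ coordinates reduced modulo $q$. Reducing all coordinates gives entropy $r(A)\log q$. The carry in each $\mV_\sS$ coordinate takes at most $|A|$ values, so the limit is $r(A)\log q+O(d)$.

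If $A$ is small, the same estimate holds for $H(\Gamma_A)$ itself. Also, $W$ and $N$ use disjoint coordinates. For large $B$, every test therefore has value $O(d+\log q)$, and Lemma \ref{lift}(b) gives the integer variables.

In the binary case we do not lift the entries. We give the $N$-tiles the zero vector and take $P_s,P'_s$ uniform on the whole space at $s$. Then $\eta=0$, $\trho(W;N)=0$, and the other tests have their values in the model.
\end{proof}

\section{A table that integers cannot store}\label{appB}

We use two known facts about a finite set $S$ of integer vectors with $|S+S|\leq2^K|S|$, where $K\geq2$. The Pl\"unnecke--Ruzsa inequality \cite{taovu} gives $|3S-2S|\leq2^{5K}|S|$. Sanders' theorem \cite[Theorem 1.1]{sanders} says that $2S-2S$ contains a proper symmetric progression of rank $O(K^6)$ and size at least $2^{-O(K^6\log K)}|S|$.

\begin{proof}[{\bf Proof of Lemma \ref{freiman}}]
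Let $\Gamma_z$ have the law of $\Gamma$ given $Z=z$. The mean of $\delta(\Gamma_z|\Gamma)+\delta(\Gamma|\Gamma_z)$ is twice the doubling of $\Gamma$. Choose $X=\Gamma_z$ for which this sum is at most $\kappa=2K$. Then $\delta(X|X)\leq\kappa$ and $H(X)\leq t+\kappa$.

We pass from $X$ to a set by the method of \cite{gmt}. Let $X',X''$ be independent copies of $X$, and put
$$S=\{x\in\operatorname{supp}X: D(x+X'\,\|\,X+X')\leq2\kappa\}.$$
The mean of this divergence is $I(X;X+X')\leq\kappa$, so $\theta=\Pr(X\in S)\geq1/2$. For any $S$-valued $Y$ independent of $X'$,
\begin{align}\label{radius}
\delta(Y|X)=I(Y;Y+X')\leq2\kappa.
\end{align}
Write a uniform element of $S+S$ as $Y_1+Y_2$, where $Y_1,Y_2\in S$ may depend on each other. Then
\begin{align*}
\log|S+S|&\leq H(X'+X'')+I(Y_1,Y_2;Y_1+X',Y_2+X'')\\
&\leq H(X)+5\kappa
\end{align*}
by \eqref{radius}. On the other hand,
\begin{align*}
H(X)+\kappa&\geq\theta H(X)+(1-\theta)H(X|X\notin S),\\
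H(X)&\leq1+\theta\log|S|+(1-\theta)H(X|X\notin S).
\end{align*}
The first line follows by conditioning $X+X'$ on whether $X\in S$. Subtracting gives $\log|S|\geq H(X)-2\kappa-2$. Thus $|S+S|\leq2^{O(K)}|S|$. If $U_S$ is uniform on $S$, then $\delta(U_S|X)\leq2\kappa$ and $\delta(X|U_S)\leq4\kappa+2$.

Let $P$ be the progression in Sanders' theorem, and let $U$ be uniform on $P$. Since $P$ is proper, $U$ is a progression variable. We have $|S+P|\leq2^{O(K)}|S|$. Hence $\delta(U|U_S)=O(K)$, $\delta(U_S|U)=O(K^7)$ and $|P|\leq2^{O(t)}$. The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{hard}}]
A \emph{description} is a binary string that lists a period $k$ and, for each of the $8k^2$ store sources, the data $g_i,N_i$ of a progression variable. From a description and a string $u$, a fixed algorithm computes $\Delta(u)$ to within $1$. It outputs $0$ if the result is positive and $1$ otherwise.

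There are fewer than $2^{3^m}$ descriptions with fewer than $3^m$ bits. Let $\tau$, on strings of length $m$, be the lexicographically first function that none of them produces. Then $\tau$ is computable and does not depend on $k$.

Now consider an array as in the statement. Replace its store sources by the progression variables of Lemma \ref{freiman}. By \eqref{replace}, each $\Delta(u)$ changes by $O(mK^7)$. If $C_k$ is large enough, the new array has $(-1)^{\tau(u)}\Delta(u)>1$ for all $u$ of length $m$. It remains to shorten its description, since the generators may be huge.

Collect all coordinates of all generators in a vector $\gamma\in\mZ^r$, where $r=O_k(K^6)$. In each sum that occurs in $\Delta(u)$, at most two tiles meet any one site. Two outcomes of the $n_i$ therefore give the same sum exactly when certain relations $z\cdot\gamma=0$ hold, with $z\in\mZ^r$ and $\|z\|_\infty\leq B$ for some $B=2^{O(t)}$. Any $\gamma'$ with exactly the same relations of this size gives the same values $\Delta(u)$.

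Let $L$ be the rational space of vectors that satisfy all such relations of $\gamma$. By Cramer's rule, $L$ has a basis of integer vectors with entries at most $(rB)^r$ in absolute value. Each $z$ with $z\cdot\gamma\neq0$ is a nonzero functional on $L$. Take a random combination of the basis with coefficients in $\{1,\dots,(2B+1)^r+1\}$. By the union bound, with positive probability it satisfies no additional relation of size at most $B$.

This gives a suitable $\gamma'$ whose entries have $O(r\log(rB))$ bits. The resulting description has $O_k(K^{12}t)$ bits and produces $\tau$ on strings of length $m$. By the definition of $\tau$, it has at least $3^m$ bits.
\end{proof}

\section{Forcing the table}\label{appC}

\begin{proof}[{\bf Proof of Lemma \ref{rule}}]
Let $\cI$, $\cO$ and $\cG$ be the input letters, the output letters and the glue. Let $V_{\rm in}$ and $V_{\rm out}$ be the $V$-tiles on the input and output sites of $\cG$.

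By T2 and T3, a glue tile $G$ with output sites $J'$ has $\rho(G)\leq\rho(V(J'))+2\epsilon$. The sets $J'$ are disjoint from one another and from the input rows. Additivity and T3 therefore give
\begin{align*}
\rho(\cG)&\leq\rho(V_{\rm out})+O(\ell\epsilon),\\
\rho(\cG|V_{\rm in})&\geq\rho(V_{\rm out})-O(\ell\epsilon).
\end{align*}
So $\rho(\cG;V_{\rm in})=O(\ell\epsilon)$. With $\lambda,\lambda'$ as in T5, it follows from T2 that $\rho(\cG;\lambda,\cI)=O(\ell\epsilon)$. Using this, then T5, and then T4, we obtain
\begin{align*}
\rho(\lambda|\cI)&\leq\rho(\lambda|\cI,\cG)+O(\ell\epsilon)\\
&\leq\rho(\lambda'|\cI,\cG)+O(\ell\epsilon)\\
&\leq\rho(\lambda'|\cO)+O(\ell\epsilon).
\end{align*}
By additivity over rows, $\rho(\lambda|\cI)$ and $\rho(\lambda'|\cO)$ are the two total weights.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{force}}]
By T1 and T7, $\trho(W)\leq150\mu([\,])+3\epsilon$. Put $L=\mu([0^m])$. Applying Lemma \ref{rule} $m$ times to R1, and then $m$ times to R2, gives
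$$L\geq\frac{\trho(W)}{150\cdot2^m}-O(m\epsilon),\qquad\mu([u])\geq L-O(m^2\epsilon).$$

Let $b=\tau(u)$. The machine runs forever from $w=\omega(u,1-b)$, and $\phi^jw$ has length at most $m+2+j$. By R5, for every $s$,
$$\mu(w)\leq2^{-s}\rho(\lambda_\sM)+\sum_{j<s}2^{-j}O((m+2+j)\epsilon).$$
Letting $s\to\infty$ gives $\mu(w)=O(m\epsilon)$. Rules R3$_b$ and R4 now yield
\begin{align}\label{right}
\mu(\st{u}e_b)\geq L-O(m^2\epsilon),\quad\mu(\st{u})\leq L+O(m\epsilon).
\end{align}

We next bound the weight of the wrong bit. Let $A$ be the letters of $\st{u}$ and $\lambda$ its marker. Chaining T6 from left to right, and using T1 for the last step, gives $\rho(e_j|A,\lambda)=O(m\epsilon)$ for $j=0,1$. Hence
$$\mu(\st{u}e_j)\leq\rho(\lambda|A)-\rho(e_j|A)+O(m\epsilon).$$
Chaining T6 from right to left gives $\rho(\lambda|A,e_0,e_1)=O(m\epsilon)$, so
$$\rho(\lambda|A)\leq\rho(e_0|A)+\rho(e_1|A)+O(m\epsilon).$$
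Together these show that
$$\mu(\st{u}e_0)+\mu(\st{u}e_1)\leq\mu(\st{u})+O(m\epsilon).$$
By \eqref{right}, $\mu(\st{u}e_{1-b})=O(m^2\epsilon)$.

It remains to pass from $\mu$ to $\tmu$. Let $B$ be a set of $O(m)$ store letters and store markers, with support $J$. By T1 and additivity,
\begin{align*}
0\leq\trho(B)-\rho(B)&\leq\trho(W(J);N(J))+\trho(B|W(J))\\
&=O(m\epsilon).
\end{align*}
So $\mu$ and $\tmu$ differ by $O(m\epsilon)$ on the words $\st{u}e_j$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{model}}]
We take $\mV=\mV_\sS\oplus\mV_\sA\oplus\mV_\sM$. Letters and markers constrain only the component of their own alphabet. A marker is given by a linear map, and its equations say that the map vanishes. Twins have identical equations. Then T1 and T2 have value $0$.

\emph{Address and machine components.} A \emph{track} is a pair of a word and a \emph{colour}. For $|u|\leq D$ and $x\in\{0,1\}^{D-|u|}$, we have the address track $([u],x)$ and the machine tracks
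$$\big(\phi^{|\xi|}\omega(u,\tau(u)),\ (x,\xi)\big).$$
Here $\xi$ is any binary string whose length is at most the halting time of this run. There are finitely many tracks.

The spaces $\mV_\sA$ and $\mV_\sM$ have basis vectors $(w,y,i)$, for each track $(w,y)$ and each $0\leq i\leq|w|$. The marker sends $(w,y,i)$ to $y$, in the vector space whose basis is the set of colours. A letter $a$ requires the pair of components at its two sites to lie in the span of the pairs
$$\big((w,y,i-1),(w,y,i)\big)\quad\text{with }w_i=a.$$
These pairs form the graph of a partial injection of the basis. Thus a solution of several consecutive letters is a linear combination of segments of tracks that spell those letters.

\emph{Store component.} We use the usual realization of a function by its Hankel matrices \cite{cp}. Let $|u|=m\leq D$, and let $\bar u$ be the prefix of $u$ contained in the first $i$ letters of $[u]$. Define
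$$f_{u,i}(z,b)=\tau(\bar uz)-b\in\mF_q,$$
for $b\in\{0,1\}$ and ternary strings $z$ of length $m-|\bar u|$. Let $F_{m,i}$ be the span of these functions as $u$ varies. Its dimension is at most
$$\min(3^{|\bar u|},2\cdot3^{m-|\bar u|})\leq2\cdot3^{m/2}.$$
Put
$$\mV_\sS=\bigoplus_{m=0}^D\bigoplus_{i=0}^{m+2}F_{m,i}\otimes\mF_q^{\{0,1\}^{D-m}}.$$
The dimension bounds hold because $F_{0,0}\neq0$ and $2\sum_{m\geq0}(m+3)(\sqrt3/2)^m<150$.

Define $\pi:\mV_\sA\to\mV_\sS$ by $\pi([u],x,i)=f_{u,i}\otimes x$. The solution space of a store digit or bracket is the image under $\pi\times\pi$ of that of the corresponding address letter. The letter $e_b$ requires the map $\beta_b(f\otimes x)=f(0\cdots0,b)x$ to vanish. The marker is $\lambda_\sS=\beta_0-\beta_1$, so that $\lambda_\sS\pi=\lambda_\sA$.

Across a store digit $a$, the right vector is obtained from the left one by the linear restriction $f(z,b)\mapsto f(az,b)$. Across a bracket it is obtained by copying $f$. Both operations preserve $\lambda_\sS$. The opening bracket confines its left vector to the summands with $i=0$, on whose sum $\lambda_\sS$ is injective. Finally, $e_0$ and $e_1$ together imply $\lambda_\sS=0$. So T6 has value $0$.

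The equation of $G_0$ makes the store component at $(0,0)$ a linear function of the $150$ address markers. We choose a function that maps $(\mF_q^{\{0,1\}^D})^{150}$ onto $\mV_\sS$. Then T7 has value $0$.

\emph{Glue.} Each glue tile sets its output vectors equal to linear functions of its input vectors, so T3 has value $0$. Except for R4, we specify these functions by sending each input track to at most one output row.
\begin{itemize}
\item R1 sends $([u],xj)$, with last colour bit $j$, to $([u0],x)$ in output row $j$. It discards the tracks with $|u|=D$.
\item R2$_a$ sends $([u],x)$ to $([u'],x)$.
\item R3$_b$ sends $([u],x)$ to the store row by $\pi$ if $\tau(u)=b$. Otherwise it sends it to $(\omega(u,1-b),(x,\emptyset))$, which is then a machine track.
\item R5 sends $(w,(x,\xi))$ in input row $j$ to $(\phi w,(x,\xi j))$. It discards the tracks of the final word.
\end{itemize}
Here the two rows in R1 and R5 are labelled $0,1$. If $(w,y)$ is sent to $(w',y')$, then the first glue symbol maps $(w,y,i)$ to $(w',y',i)$, and the second maps it to $(w',y',i+1)$. Nonexistent basis vectors count as zero. In the store row of R3$_b$, the first symbol uses $\pi$ as indicated and the second gives zero.

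For T4, consider a track segment that spells the input window. Brackets occur only at the ends of words. So if the window runs past an end of the input, the track ends at the same place. In R5 the track is not final, because its letters occur in a nonfinal word. By locality, the image of the segment in each output row is zero or carries the required letter. For the letter $e_b$ in R3$_b$, we use
$$\beta_b\pi([u],x,|u|+2)=(\tau(u)-b)x=0$$
on the tracks sent to the store row. By linearity, T4 has value $0$.

For R2, R3 and R5, the listed colour maps show that the input markers are linear functions of the output markers. In R5 this uses the first input letters, which exclude final tracks. The same holds for R1, except for one coordinate: the coefficient of the empty colour, which belongs to $|u|=D$. So T5 has value at most $1$.

For R4, the first glue symbol maps $f\otimes x$ in the summand $(m,i)$ to
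$$\big(f(0\cdots0,0)-f(0\cdots0,1)\big)\,([0^m],x,i),$$
and the second gives zero. The first map sends $\pi([u],x,i)$ to $([0^m],x,i)$. It therefore takes each store letter to the required address letter and preserves the marker. So T4 and T5 have value $0$ for this rule.
\end{proof}

\end{document}
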